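# The Warm Start Threshold for Hessian-Vector Queries to Self-Concordant Finite Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the query complexity of minimizing an average of $m$ self-concordant functions over the unit ball of $\mathbb R^d$. A query returns the value, the gradient and one Hessian-vector product of one component, and a pass is $m$ queries. For $m\ge d^{22}$ and initial suboptimality $\Delta\le1$, we show that $\tilde O(1+(d\Delta^2)^{1/7})$ passes suffice, with polylogarithmic dependence on smoothness and accuracy. We also show that every randomized algorithm needs $\Omega((d\Delta^2)^{1/50})$ passes once $d\Delta^2$ exceeds a constant. The warm start that permits a nearly linear number of queries is therefore $\Delta=d^{-1/2}$, up to polylogarithmic factors. The upper bound counts only queries: the computation between them is exponential in $d$.

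## 1 Introduction

A Hessian-vector product costs about as much as a gradient. Agarwal, Bullins and Hazan (2017) used this fact to design second-order methods for finite sums whose iterations are as cheap as first-order ones. Their quadratic solver, as corrected in their erratum, samples a spectral approximation $B$ of the Hessian and then descends in the norm $\|\cdot\|_B$. Their guarantees begin after a warm start whose accuracy depends on the condition number, and they ask for this requirement to be improved.

We determine the warm start that such methods need, in terms of queries, when the components are self-concordant. Let $\mathcal B\subset\mathbb R^d$ be the closed unit ball, and consider

$$f^*=\min_{x\in\mathcal B}f(x),\qquad f(x)=\frac1m\sum_{i=1}^m f_i(x).$$

*Assumptions*: Each $f_i$ is convex and $C^3$. For all $x\in\mathcal B$ and all $v$,

$$|\nabla^3f_i(x)[v,v,v]|\le2\,(v^\top\nabla^2f_i(x)v)^{3/2},\qquad \|\nabla f_i(x)\|,\ \|\nabla^2f_i(x)\|\le L,$$

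where $L\ge1$. The algorithm is given $L$, $\Delta$ and a point $x_0\in\mathcal B$ with $f(x_0)-f^*\le\Delta$. A *query* $(i,x,v)$ with $x\in\mathcal B$ returns $f_i(x)$, $\nabla f_i(x)$ and $\nabla^2f_i(x)v$. The Hessians may have full rank, and strong convexity is not assumed.

**Theorem 1.** *Under these assumptions, a randomized algorithm with unrestricted computation finds, with probability at least $1-\delta$, a point with $f(x)-f^*\le\varepsilon$ using*

$$\tilde O\Big((m+d^{22})\big(1+d^{1/7}\max\{\Delta^{2/7},\Delta^{1/2}\}\big)\Big)$$

*queries. Here $\tilde O$ hides factors polylogarithmic in $m,d,L,1/\varepsilon,1/\delta$.*

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $\Delta\le1$, $d\Delta^2\ge C$, $m\ge d$ and $L\ge md$. Suppose a randomized algorithm finds a point of $\mathcal B$ with $f(x)-f^*\le\Delta/10$, with probability at least $1/2$ on every instance. Then it makes at least $c\,m\,(d\Delta^2)^{1/50}$ queries in the worst case.*

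Both bounds are governed by $d\Delta^2$. Suppose that $m\ge d^{22}$ and that $m$, $L$ and $1/\varepsilon$ are polynomial in $d$. Then polylogarithmically many passes suffice when $\Delta\le d^{-1/2}$. Polynomially many are necessary when $\Delta=d^{-1/2+\xi}$, for any fixed $\xi\in(0,1/2]$.

From a constant initial gap, Theorem 1 gives $\tilde O(d^{1/7})$ passes. This also yields a bound for a nonsmooth problem, with no warm start.

**Corollary 3.** *Let $q_1,\dots,q_m$ be convex quadratics whose values, gradients and Hessians are bounded by $L$ on $\mathcal B$. With unrestricted computation, $\frac1m\sum_i\max\{0,q_i\}$ can be minimized over $\mathcal B$ to accuracy $\varepsilon$, with probability $1-\delta$, using $\tilde O((m+d^{22})d^{1/7})$ queries to the $q_i$.*

### 1.1 Overview of Techniques

A self-concordant component is close to quadratic until the iterate has moved a constant distance in that component's Hessian norm. Components that have not moved this far can be subsampled. The others must all be found, because a single one can act as a wall.

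- We spend $\tilde O(t)$ products on each Hessian. Afterwards, for a displacement that was unknown when the products were made, we can test the quadratic forms of all but $\tilde O(d)$ Hessians to within a factor $O(1+\sqrt{d/t^3})$. This sketch is the main new tool.
- We follow a path of average length $\tilde O(\sqrt\Delta)$ and check only the components flagged by the sketch. False alarms cost $\tilde O(\sqrt\Delta\,(d/t^3)^{1/4})$ passes. Balancing this against $t$ gives the exponent $1/7$.
- For the lower bound we place a chain of walls in random components. Self-concordance forces each wall to show in its Hessian as a rank-one term. We prove that a random matrix of trace $O(d)$ can conceal such a term of size nearly $\sqrt d$.

### 1.2 Comparison with Related Work

*Upper bounds*: The table lists bounds for $\Delta\le1$ and $m\ge d^{22}$, without logarithmic factors. The condition number $\kappa$ is not bounded in terms of $m$ and $d$ in our setting.

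| Method | Cost |
|---|---|
| Accelerated variance reduction (Allen-Zhu, 2018) | $1+\sqrt{\kappa/m}$ passes |
| Path following on $mf$ (Dvurechensky and Nesterov, 2018) | $1+\sqrt{m\Delta}$ Newton steps |
| Cutting planes (Nemirovski and Yudin, 1983) | $d$ passes |
| Theorem 1 | $1+(d\Delta^2)^{1/7}$ passes |

The usual Newton analysis applies to the self-concordant function $mf$, and so it asks for $\Delta=O(1/m)$. The sampling method of Agarwal, Bullins and Hazan (2017) and the variance-reduced Newton method of Dereziński (2022) have local guarantees. Agarwal, Kakade et al. (2017) give global guarantees for linear models whose losses have curvature bounded above and below. Tsedenov and Kovalev (2026) and Zhang et al. (2026) obtain global rates from full component Hessians that are Lipschitz.

*Lower bounds*: The finite-sum bounds of Woodworth and Srebro (2016) and Arjevani and Shamir (2017) are stated in terms of the condition number. Our chain of randomly assigned links comes from this line of work. Zhou (2026) separates Hessian-vector products from full Hessians for nonconvex problems.

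*Borrowed techniques*: Dyadic detection of changes, followed by exact checking, comes from robust interior point methods (van den Brand et al., 2020; Liu et al., 2025). Those methods sketch an explicit factor of the Hessian, which we do not have. We also use weight doubling (Clarkson, 1995), repeated outlier removal (Dunagan and Vempala, 2004), barycentric spanners (Awerbuch and Kleinberg, 2008), and the reduction from adaptive queries to block Krylov spaces (Chewi et al., 2023).

### 1.3 Discussion

The threshold is sharp, but above it our exponents $1/7$ and $1/50$ do not match. We have not optimized $1/50$ or $22$. We do not know whether Theorem 1 can be achieved in polynomial time.

If a query returns a whole component Hessian, our algorithm needs no sketch and uses $\tilde O((m+d^{22})(1+\sqrt\Delta))$ queries. Theorem 2 therefore separates the two oracles on tall problems. For quadratics, Lemma 6 shows that no polynomial separation occurs when $m\ge d^2$.

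### 1.4 Organization of the Paper

Section 2 collects the tools. Section 3 constructs the sketch. Section 4 proves Theorem 1 and Corollary 3, and Section 5 proves Theorem 2.

## 2 Preliminaries

Write $\|v\|_H=\sqrt{v^\top Hv}$ and $\|v\|_{i,x}=\|v\|_{\nabla^2f_i(x)}$. Let $\lambda_j(M)$ be the $j$-th largest eigenvalue of $M$, with $\lambda_{d+1}=0$. "With high probability" means that the failure probability can be made any $\delta'$ at the price of a factor $\mathrm{polylog}(1/\delta')$. We take union bounds over polynomially many such events without comment.

*Self-concordance*: Let $x,x'\in\mathcal B$ and $r=\|x'-x\|_{i,x}$. We use two standard facts (Nesterov, 2018, Section 5.1). First, $\|x'-x\|_{i,z}\ge r/(1+r)$ at every $z$ on the segment $[x,x']$. Second, if $r<1$, then

$$(1-r)\|v\|_{i,x}\le\|v\|_{i,x'}\le(1-r)^{-1}\|v\|_{i,x}\quad\text{for all }v.\tag{1}$$

We measure movement by

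$$D_x(v)\triangleq\frac1m\sum_i\min\{1,\|v\|_{i,x}^2\}.$$

**Lemma 4.** *Let $F$ be $f$ plus a linear function, and let $x\in\mathcal B$.*

1. *If $x$ and $x'$ lie in a convex set $\mathcal R\subseteq\mathcal B$ and both have value at most $\min_{\mathcal R}F+G$, then $D_x(x'-x)\le32G$.*
2. *If $F(x)-\min_{\mathcal B}F\ge\eta$, then some $x'\in\mathcal B$ has $D_x(x'-x)\le16\eta$ and $F(x')\le F(x)-\eta$.*

**Proof** Along the segment $[x,x']$, parametrized by $s\in[0,1]$, the second derivative of $f_i$ is at least $\frac14\min\{1,\|x'-x\|^2_{i,x}\}$. Integrating against $\frac12\min\{s,1-s\}$ gives

$$\frac{F(x)+F(x')}2-F\Big(\frac{x+x'}2\Big)\ge\frac{D_x(x'-x)}{32}.$$

This proves the first claim. For the second, take a minimizer $x^*$ if $D_x(x^*-x)\le16\eta$. Otherwise take $x'\in[x,x^*]$ with $D_x(x'-x)=16\eta$. Since $F$ is nonincreasing along this segment, the left side above is at most $(F(x)-F(x'))/2$. ■

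*Low-rank approximation*: The next lemma is the guarantee for randomized subspace iteration (Halko et al., 2011, Theorem 9.2 and Corollary 10.9), applied to $M^{1/2}$.

**Lemma 5.** *Using $\tilde O(t)$ products with $M\succeq0$, one can compute a matrix $Z$ with $0\preceq Z\preceq M$ such that $\|M-Z\|\le4\lambda_{t+1}(M)$ with high probability.*

Explicitly, $Z=M\Omega(\Omega^\top M\Omega)^+\Omega^\top M$ with $\Omega=M^qG$, where $q=O(\log d)$ and $G$ has $t+\tilde O(1)$ Gaussian columns.

*Leverage score sampling*: We use the generalized leverage scores of Agarwal, Bullins and Hazan (2017), with a decreasing regularizer as in Agarwal, Kakade et al. (2017).

**Lemma 6.** *Let $A=\frac1m\sum_iH_i$ with $0\preceq H_i\preceq LI$, and let $0<\lambda\le L$. With $\tilde O((m+d^2)\log(2L/\lambda))$ products with the $H_i$, one can compute $B$ such that, with high probability, $\frac12(A+\lambda I)\preceq B\preceq2(A+\lambda I)$.*

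**Proof** For a regularizer $\lambda'\ge L$, take $B=\lambda'I$. Given $B$ for $\lambda'$, estimate each $\tau_i=\operatorname{tr}(B^{-1}H_i)/m$ within a constant factor, using $\tilde O(1)$ vectors drawn from $N(0,B^{-1})$. We have $\sum_i\tau_i\le2d$ and $H_i/m\preceq4\tau_i(A+\frac{\lambda'}2I)$. By the matrix Chernoff bound, $\tilde O(d)$ components sampled by these scores and reweighted give an approximation for $\lambda'/2$. Each sampled matrix is read with $d$ products. Repeat until $\lambda'=\lambda$. ■

*Cutting planes*: The center of gravity method minimizes a convex function over a known convex body, to within $\epsilon$ times its range, with $O(d\log(1/\epsilon))$ evaluations of the value and gradient (Nemirovski and Yudin, 1983).

## 3 Sketching Many Quadratic Forms

### 3.1 Main Theorem

**Theorem 7.** *Let $1\le t\le d$ and $\Lambda\ge2$. There is a randomized online procedure that receives at most $n$ matrices $0\preceq H_j\preceq\Lambda I$. When $H_j$ arrives, it makes $t\cdot\mathrm{polylog}(nd\Lambda/\delta)$ products with $H_j$ and declares a subset of $\mathcal B$ to be flagged by $H_j$.*

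*For some $\alpha=O(1+\sqrt{d/t^3})$, any fixed sequence of matrices and any fixed $w\in\mathcal B$, the following hold with probability at least $1-\delta$.*

1. *Every $H_j$ with $\|w\|_{H_j}\ge1$ flags $w$.*
2. *At most $O(d\log(d\Lambda))$ matrices flag $w$ while having $\|w\|_{H_j}^2<1/\alpha$.*

The vector $w$ may depend arbitrarily on the matrices, but not on the procedure's randomness. We reduce the theorem to the case of one matrix and a known distribution of vectors. Set $\alpha_0=4+7\sqrt{d/t^3}$.

**Lemma 8.** *Let $0\preceq A\preceq\Lambda I$, and let $\mu$ be a known, finitely supported distribution on $\mathcal B$. Algorithm 1 makes $t\cdot\mathrm{polylog}(d\Lambda/\delta)$ products with $A$ and always labels a set of $\mu$-mass at least $1/2$. For each fixed $w$, with probability at least $1-\delta$, the label "large" implies $w^\top Aw\ge1$ and the label "small" implies $w^\top Aw\le\alpha_0$.*

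**Proof [Proof of Theorem 7]** Take a net $\mathcal N\subset\mathcal B$ of radius $1/(4\sqrt{\alpha_0\Lambda})$, with $\log|\mathcal N|=O(d\log(d\Lambda))$. Give each net point weight $1$.

When $H_j$ arrives, let $\mu$ be proportional to the weights and apply Lemma 8 to $A=4\alpha_0H_j$. Repeat $\lceil\log_2n\rceil$ times, conditioning $\mu$ on the points still unlabeled. At most a $1/n$ fraction of the weight remains unlabeled. Double the weights of these points.

The total weight never exceeds $(1+1/n)^n|\mathcal N|$. Hence each net point is left unlabeled by at most $\log_2(e|\mathcal N|)$ matrices.

Flag $w$ unless its nearest net point is labeled small. Rounding to the net changes $\|w\|_{H_j}$ by at most $1/(4\sqrt{\alpha_0})$. A correct small label therefore gives $\|w\|_{H_j}<1$, and a correct large label gives $\|w\|_{H_j}\ge1/(4\sqrt{\alpha_0})$. The theorem follows with $\alpha=16\alpha_0$. ■

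### 3.2 Algorithm

---

**Algorithm 1** Label

**Input:** products with $A$; $\mu$, $\Lambda$, $t$.

Set $S=\operatorname{supp}\mu$ and $\nu=\Lambda$. **Repeat:**

1. Set $\Sigma=\sum_{w\in S}\mu(w)ww^\top$, $M=\Sigma^{1/2}A\Sigma^{1/2}$ and $y_w=(\Sigma^{1/2})^+w$.
2. Compute $Z$ from Lemma 5. Let $R=M-Z$, $\theta=\nu/(2t^2)$ and $h(s)=s^2/(s+\theta)$.
3. For each $w\in S$, compute the estimate $\hat\psi(w)$ in (2) of $\psi(w)=y_w^\top(Z+h(R))y_w$.
4. Label large, and remove from $S$, every $w$ with $\hat\psi(w)\ge1$.
5. If $\nu\le11/t$, label small every $w\in S$ with $\|y_w\|^2\le2d$, and **stop**. Otherwise set $\nu\leftarrow5/t+\nu/2$.

---

**Proof [Proof of Lemma 8]** There are $O(\log(\Lambda t))$ rounds. In each round, $w^\top Aw=y_w^\top My_w$ for $w\in S$, and $\sum_{w\in S}\mu(w)y_wy_w^\top\preceq I$. The points with $\|y_w\|^2>2d$ thus have mass at most $1/2$, which proves the claim about labeled mass.

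We show by induction that $\lambda_{t+1}(M)\le\nu$ with high probability. This holds initially. Assume it holds in the current round, so that $0\preceq R\preceq4\nu I$.

The function $(s+\theta)^{-1/2}$ on $[0,4\nu]=[0,8t^2\theta]$ is approximated to relative error $1/100$ by a polynomial of degree $O(t\log(2t))$. This follows from Chebyshev approximation on a Bernstein ellipse of parameter $1+\Omega(1/t)$ (Trefethen, 2013, Theorem 8.2). Multiplying by $s$ gives a polynomial $p$ with $0.9h\le p^2\le1.1h$ on this interval.

Draw $r=\tilde O(1)$ standard Gaussian vectors $\xi_j$, compute the vectors $p(R)\xi_j$, and set

$$\hat\psi(w)=y_w^\top Zy_w+\frac1{2r}\sum_{j=1}^r\big(y_w^\top p(R)\xi_j\big)^2.\tag{2}$$

This takes $\tilde O(t)$ products in total. By chi-squared concentration, each fixed $w$ satisfies, with high probability,

$$\psi(w)/4\le\hat\psi(w)\le\psi(w).\tag{3}$$

Since $h(s)\le s$, we have $\psi(w)\le w^\top Aw\le\Lambda$. In particular, (3) makes a large label correct.

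By Markov's inequality, with high probability the points violating (3) have mass at most $1/\Lambda$. The set $S'$ that survives Step 4 then satisfies $\sum_{w\in S'}\mu(w)\psi(w)\le5$. Put $X=\sum_{w\in S'}\mu(w)y_wy_w^\top\preceq I$. The next round's matrix has the same nonzero eigenvalues as $X^{1/2}MX^{1/2}$. Because $s-h(s)\le\theta$,

$$X^{1/2}MX^{1/2}\preceq X^{1/2}(Z+h(R))X^{1/2}+\theta I.$$

The first term on the right has trace at most $5$. The next value of $\lambda_{t+1}$ is therefore at most $5/t+\theta\le5/t+\nu/2$, completing the induction.

Finally, suppose $w$ is labeled small and satisfies (3). Then $\psi(w)\le4$ and $\theta\le11/(2t^3)$. By Cauchy–Schwarz,

$$w^\top Aw-\psi(w)=\theta\,y_w^\top R(R+\theta I)^{-1}y_w\le\sqrt{\theta\,\psi(w)}\,\|y_w\|\le\sqrt{44d/t^3}.$$

Thus $w^\top Aw\le\alpha_0$. ■

## 4 A Global Algorithm

### 4.1 Algorithm

Set $\eta=d^{-8}$. We may assume $4\eta\le\Delta\le4L$ without changing the claimed bound. Define

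$$\gamma=\sqrt{\eta/\Delta},\qquad s_k=(1-\gamma)^k,\qquad g=\nabla f(x_0),\qquad F_s(x)=f(x)-s\,g^\top x.$$

Let $K$ be the least positive integer with $s_K\le\eta/L$. Let $N=\tilde O(\sqrt{\Delta/\eta})$ be the iteration bound in Lemma 9 below, and put $\beta=1/(8\lceil\log_2N\rceil+8)$.

Each component has an *anchor* $z_i$. We store its linearization $\ell_i$ at $z_i$, and write $H_i=\nabla^2f_i(z_i)$ and $r_i=f_i-\ell_i$. Each sample below consists of $n_0=\tilde O(d/\eta^2)$ independent uniform indices.

---

**Algorithm 2** Path following with anchors

**Input:** $x_0$, $\Delta$, $L$.

Set $y=y_0=x_0$, $k=1$, $n=0$ and all $z_i=x_0$. **While** $k\le K$:

1. Draw a sample and read its Hessians at $y$. Let $\hat D$ be the resulting empirical version of $D_y$.
2. Choose $b_1,\dots,b_d$ maximizing $|\det(b_1,\dots,b_d)|$ in $W=\{v:\|v\|\le2,\ \hat D(v)\le97\eta\}$. Set
$$\mathcal R=\mathcal B\cap\Big\{y+\sum_jc_jb_j:\ |c_j|\le1\Big\}.$$
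3. Find $J=\{i:\max_j\|b_j\|_{H_i}\ge1/(4d)\}$.
4. Draw a fresh sample $i_1,\dots,i_{n_0}$. Find an $\eta/16$-minimizer $y'$ over $\mathcal R$ of the convex function
$$\hat F(x)=\frac1m\sum_i\ell_i(x)+\frac1m\sum_{i\in J}r_i(x)+\frac1{n_0}\sum_{a:\,i_a\notin J}r_{i_a}(x)-s_kg^\top x.$$
5. If $\hat F(y)-\hat F(y')<\eta/2$, increase $k$ by one and start the next iteration.
6. Otherwise increase $n$ by one and set $y=y_n=y'$. For each $l\ge0$ with $2^l\mid n$, consider the components last anchored at time at most $n-2^l$. Among them, move to $y_n$ the anchor of each $i$ with $\|y_n-y_{n-2^l}\|_{H_i}\ge\beta$.

**Output:** $y$ and the last $\mathcal R$ and $J$.

---

We first analyze the algorithm with the sets in Steps 3 and 6 determined exactly. The sketch will be used only to find these sets cheaply.

**Lemma 9.** *With high probability, Algorithm 2 has the following properties.*

1. *In every iteration, $\|y-z_i\|_{H_i}\le1/4$ for all $i$, and $\|x-z_i\|_{H_i}\le1/2$ for all $i\notin J$ and $x\in\mathcal R$. Moreover, $D_y(b_j)\le98\eta$ and $|J|=O(d^3\eta m)$.*
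2. *There are at most $N=\tilde O(\sqrt{\Delta/\eta})$ iterations, and $\sum_n\sqrt{D_{y_{n-1}}(y_n-y_{n-1})}=\tilde O(\sqrt\Delta)$.*
3. *The output satisfies $f(y)-f^*\le3\eta$, and the last $\mathcal R$ contains a minimizer of $f$.*

### 4.2 Proof of the Upper Bound

**Proof [Proof of Theorem 1]** Run Algorithm 2, and keep the last $\mathcal R$, $J$ and anchors. We finish with a composite version of the preconditioned iteration in the erratum.

Let $f_{\rm out}=\frac1m\sum_{i\notin J}f_i$ and $A=\frac1m\sum_{i\notin J}H_i$. By (1) and Lemma 9, $\frac14A\preceq\nabla^2f_{\rm out}\preceq4A$ on $\mathcal R$. Compute $B$ from Lemma 6 with $\lambda=\varepsilon/512$. Starting at $x=y$, repeatedly replace $x$ by a $\lambda/2$-minimizer over $\mathcal R$ of

$$Q(x')=f_{\rm out}(x)+\nabla f_{\rm out}(x)^\top(x'-x)+4\|x'-x\|_B^2+\frac1m\sum_{i\in J}f_i(x').$$

On $\mathcal R$ we have $f(x')\le Q(x')\le f(x')+4\|x'-x\|_B^2$. Write $e=f(x)-f^*$, and let $x^*\in\mathcal R$ be a minimizer. Then $e\ge\frac18\|x-x^*\|_A^2$, so $\|x-x^*\|_B^2\le16e+8\lambda$. Evaluating $Q$ at $x+(x^*-x)/128$ bounds the next error by

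$$(1-1/256)\,e+\lambda.$$

Thus $\tilde O(1)$ repetitions reach accuracy $\varepsilon$. Each costs $m+\tilde O(d|J|)=\tilde O(m)$ queries, using the center of gravity method.

*Query Analysis*: Whenever an anchor is set, give its Hessian to the procedure of Theorem 7. Steps 3 and 6 ask which components have $\|w\|_{H_i}\ge1$, for $w=4db_j$ or $w=(y_n-y_{n-2^l})/\beta$. These vectors have norm $\tilde O(d)$, so the theorem applies after rescaling. We check each eligible component that flags $w$ with one exact product.

Fix the samples of Algorithm 2. Its exact run then determines all Hessians and test vectors, independently of the sketch's randomness. With high probability Theorem 7 holds for all these vectors. By induction, the implemented run then coincides with the exact run.

Steps 1 and 4 cost $\tilde O(d(n_0+|J|))$ queries per iteration. In Step 3, all but $\tilde O(d)$ of the components flagging $4db_j$ have $\|b_j\|_{i,y}^2=\Omega(1/(\alpha d^2))$. There are $O(\alpha d^2\eta m)$ such components, because $D_y(b_j)\le98\eta$. As $\alpha=O(\sqrt d)$, these three steps cost, over the whole run,

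$$N\cdot\tilde O(d^4\eta m+d^2/\eta^2)=\tilde O\big(\sqrt\Delta\,(m+d^{22})\big).$$

For Step 6, put $a_{i,n}=\min\{1,\|y_n-y_{n-1}\|_{i,y_{n-1}}\}$. Cauchy–Schwarz and Lemma 9 give

$$\sum_{i,n}a_{i,n}=\tilde O(m\sqrt\Delta).$$

Suppose $i$ is eligible in the window $(n-2^l,n]$, and $\|y_n-y_{n-2^l}\|_{H_i}\ge u$ for some $u\le1$. Its anchor is within $H_i$-distance $1/4$ of $y_{n-2^l},\dots,y_{n-1}$. By (1) and the triangle inequality, the numbers $a_{i,n'}$ in this window sum to at least $3u/4$.

For fixed $l$, the windows are disjoint. Taking $u=\beta$ shows that anchors move $\tilde O(m\sqrt\Delta)$ times in total. Taking $u=\beta/\sqrt\alpha$ shows that Step 6 makes $\tilde O(m\sqrt{\alpha\Delta}+Nd)$ checks.

Each new anchor costs $\tilde O(t)$ queries. The total is therefore

$$\tilde O\Big((tm+d^{22})(1+\sqrt\Delta)+m\sqrt\Delta\,(d/t^3)^{1/4}\Big).$$

Choosing $t=\lceil(d\min\{1,\Delta\}^2)^{1/7}\rceil$ proves the theorem. ■

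**Proof [Proof of Lemma 9]** The time since a component was last anchored splits into at most $2\lceil\log_2N\rceil+2$ dyadic windows. In each of them the displacement had $H_i$-norm below $\beta$. Hence $\|y-z_i\|_{H_i}\le1/4$. For $i\notin J$, moving within $\mathcal R$ adds at most $1/4$.

Hoeffding's inequality and a net give $|\hat D(v)-D_y(v)|\le\eta$ for all $\|v\|\le2$. Thus $D_y(b_j)\le98\eta$. Each $i\in J$ has $\|b_j\|_{i,y}\ge3/(16d)$ for some $j$, so $|J|=O(d^3\eta m)$.

The set $W$ is compact and contains a neighborhood of $0$. By Cramer's rule, every vector in $W$ has coefficients in $[-1,1]$ in the basis $b_1,\dots,b_d$. Consequently,

$$\mathcal R\supseteq\{x\in\mathcal B:D_y(x-y)\le96\eta\}.\tag{4}$$

For $i\notin J$, the remainder $r_i$ is $2L$-Lipschitz and, by (1), takes values in $[0,1/2]$ on $\mathcal R$. Hoeffding's inequality and a net now give $|\hat F-F_{s_k}|\le\eta/16$ on $\mathcal R$. There are two outcomes.

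- If $k$ is increased, then $F_{s_k}(y)-\min_{\mathcal R}F_{s_k}<\eta$. By (4) and Lemma 4(2), $y$ is an $\eta$-minimizer of $F_{s_k}$ over $\mathcal B$.
- If $y'$ is accepted, the true decrease $G$ is at least $3\eta/8$. Also $y'$ is within $3\eta/16$ of the minimum over $\mathcal R$. Lemma 4(1) gives $D_y(y'-y)\le48G$.

Let $G_k$ be the suboptimality of $y$ for $F_{s_k}$ when stage $k$ begins. It remains to bound $\sum_kG_k$.

The function $\phi(s)=-\min_{\mathcal B}F_s$ is convex. Since $x_0$ minimizes $F_1$, we have $g^\top x_0\in\partial\phi(1)$. Integration by parts gives

$$\int_{(0,1)}u\,d\phi'(u)\le g^\top x_0-\phi(1)+\phi(0)=f(x_0)-f^*\le\Delta.$$

From $F_{s_1}=(1-\gamma)F_1+\gamma f$ we get $G_1\le\gamma\Delta$. For $k\ge2$, put $s=s_{k-1}$ and use $F_{s(1-\gamma)}=2F_s-F_{s(1+\gamma)}$. Since $\gamma\le1/2$,

$$G_k\le2\eta+\phi(s(1-\gamma))+\phi(s(1+\gamma))-2\phi(s)\le2\eta+2\gamma\int_{(s_k,s_{k-2})}u\,d\phi'(u).$$

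Each point lies in at most two of these intervals. Therefore

$$\sum_kG_k\le2K\eta+5\gamma\Delta=\tilde O(\sqrt{\eta\Delta}).$$

Each accepted move uses at least $3\eta/8$ of this total, which gives the bound $N$. Cauchy–Schwarz bounds the path length by $(48N\sum_kG_k)^{1/2}=\tilde O(\sqrt\Delta)$.

Finally, $|F_{s_K}-f|\le\eta$ on $\mathcal B$, so $f(y)-f^*\le3\eta$. Lemma 4(1) and (4) place every minimizer in the last $\mathcal R$. ■

**Proof [Proof of Corollary 3]** Define

$$\chi(s)=\min_{y>\max\{0,s\}}\{y-\ln y-\ln(y-s)\}.$$

The minimizing $y$ satisfies $1/y+1/(y-s)=1$. This gives $0\le\chi',\chi''\le1$ and $|\chi(s)-\max\{0,s\}|\le2+2\ln(2+|s|)$.

For $\rho>0$, the function $\chi(\rho q_i(x))$ is self-concordant. Indeed, the logarithmic barrier of a convex quadratic constraint is self-concordant, and partial minimization preserves this property (Nesterov, 2018, Chapter 5). One query to $q_i$ answers a query to this function.

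Start with $\rho=1/L$, where every point is $O(1)$-suboptimal, and double $\rho$ repeatedly. By the approximation bound, a $1$-minimizer for $\rho$ is $O(\log(2+\rho L))$-suboptimal for $2\rho$. Apply Theorem 1 after each doubling, and stop at a suitable $\rho=\tilde O(1/\varepsilon)$. ■

## 5 The Lower Bound

The next lemma provides a random matrix with large curvature in a planted direction. A short transcript of products remains nearly uninformative about the planting, even when the direction is disclosed afterwards.

**Lemma 10.** *Let $t$ be a sufficiently large integer, let $\sigma\ge1$, and suppose $\sigma t^{11}\le\sqrt d$. There is an orthogonally invariant distribution $\pi$ on matrices $P\succeq I$ with $\operatorname{tr}P\le3d$ and $\|P\|\le d/t$. For each unit vector $u$ there is a distribution $\pi_u$ with positive density $\rho(P,u)$ relative to $\pi$. For uniformly random $u$, the following hold.*

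1. *If $P\sim\pi_u$, then $P\succeq\frac\sigma2uu^\top$ with probability at least $1-1/t$.*
2. *Let $T$ be the transcript of at most $t$ adaptive products with $P\sim\pi$, with $(P,T)$ independent of $u$. Put $\rho(T,u)=\mathbb E_\pi[\rho(P,u)\mid T]$. Then $\mathbb E(1-\rho(T,u))_+\le1/t$.*

### 5.1 A Chain of Hidden Walls

**Proof [Proof of Theorem 2]** For a small absolute constant $c_0$, set

$$K=\lfloor c_0(d\Delta^2)^{1/50}\rfloor,\qquad t=4K^2,\qquad \tau=\frac1{100K^{3/2}},$$

$$\beta=\frac{\Delta\sqrt K}2,\qquad a=\frac\Delta{4000},\qquad\sigma=\frac2{a\tau^2}.$$

Since $\sigma t^{11}=O(K^{25}/\Delta)$, Lemma 10 applies. By the choice of $C$, we may take $K$ larger than any needed constant.

*The instance*: Choose a nonincreasing, $1$-Lipschitz $C^1$ function $r$ that equals $\tau$ on $(-\infty,\tau]$ and equals $\tau/\sqrt{1+2m\beta}$ on $[3\tau,\infty)$. Define $b$ by $b=0$ on $(-\infty,\tau]$ and $b''=r^{-2}-\tau^{-2}$. Then $b$ is convex, and $b(s)\ge m\beta$ for $s\ge4\tau$. Since $|r'|\le1$, the function $b(s)+s^2/(2\tau^2)$ is self-concordant.

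Draw independent uniform unit vectors $w_1,\dots,w_{K+1}$, and let $u_j=(w_j-w_{j+1})/\|w_j-w_{j+1}\|$. Draw distinct uniform indices $i_1,\dots,i_K$. Given these, independently draw $P_{i_j}\sim\pi_{u_j}$, and $P_i\sim\pi$ for all other $i$. Set $x_0=0$ and

$$f_i(x)=\frac a2x^\top P_ix-\beta w_1^\top x+\sum_{j:\,i_j=i}b(u_j^\top x).$$

Gradients and Hessians are bounded by $md$ on $\mathcal B$. By Lemma 10(1), with probability at least $0.99$ we have $aP_{i_j}\succeq\tau^{-2}u_ju_j^\top$ for all $j$. All components are then self-concordant.

If some $u_j^\top x\ge4\tau$, then $f(x)\ge0$. Otherwise $(w_j-w_{j+1})^\top x\le8\tau$ for all $j$. Hence, on $\mathcal B$,

$$f(x)\ge\min\Big\{0,\ -\beta\big(\min_jw_j^\top x+8K\tau\big)\Big\}.\tag{5}$$

With probability at least $0.99$, the Gram matrix of the $w_j$ has its eigenvalues in $[1/2,2]$. Then $\min_jw_j^\top x\le\sqrt{2/K}$, and (5) gives $f(0)-f^*\le\Delta$.

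On this event, the minimum-norm vector $x^\circ$ with $w_j^\top x^\circ=1/(2\sqrt K)$ for all $j$ lies in $\mathcal B$. It satisfies $u_j^\top x^\circ=0$ for all $j$. Given the $w_j$, the mean of $\frac1m\sum_i\|x^\circ\|_{P_i}^2$ is at most $3+Kd/(tm)\le4$. By Markov's inequality, with probability at least $0.99$,

$$f^*\le f(x^\circ)\le-\Delta/4+200a=-\Delta/5.$$

In contrast, (5) gives $f(x)\ge-\Delta/20$ whenever $w_{K+1}^\top x\le\tau$. By averaging over an algorithm's randomness, it suffices to prove the following claim. Every deterministic algorithm making at most $mK/100$ queries outputs such an $x$ with probability at least $0.8$.

*Two auxiliary games*: Divide the run into consecutive stages, starting with stage $1$. Stage $j\le K$ ends at the first query to $i_j$ made during that stage. This query *opens* component $i_j$.

In the *staged game*, an opened component answers exactly, starting with the query that opens it. An unopened component answers with its $b$-term omitted, which takes two products with $P_i$. Let $T_j$ be the transcript of products with $P_{i_j}$ before it is opened. The staged game agrees with the real run unless some query to an unopened $i_j$ has $u_j^\top x>\tau$.

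The *decoy game* has the same rules, but initially all $P_i$ are independent draws from $\pi$. When $i_j$ is opened, its matrix is redrawn from $\pi_{u_j}$ conditioned on $T_j$.

Compare the laws of the two histories, including the vectors $w_j$ and indices $i_j$. By Bayes' rule, a product that extends $T_j$ from $T$ to $T'$ has likelihood ratio $\rho(T',u_j)/\rho(T,u_j)$. All other transitions have the same conditional law in both games. The staged law therefore has density $\prod_j\rho(T_j,u_j)$ relative to the decoy law. Their total variation distance is at most

$$\sum_j\mathbb E_{\rm decoy}\big(1-\rho(T_j,u_j)\big)_+.\tag{6}$$

*Analysis of the decoy game*: Given $i_1,\dots,i_{j-1}$, the index $i_j$ is uniform over at least $m/2$ values. It does not affect any answer until it is opened. Thus $T_j$ has expected length at most $2(mK/100)/(m/2)=K/25$. Its length exceeds $t$ with probability at most $1/(100K)$.

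The transcript $T_1$ is empty. For $j\ge2$, all of $T_j$ is collected before $i_{j-1}$ is opened. Up to that time, the only vectors $w_l$ used are $w_1,\dots,w_{j-1}$. So $u_j$ is uniform and independent of this part of the run. Lemma 10(2) now bounds (6) by $K(1/t+1/(100K))\le0.02$.

For the same reason as above, stage $j$ ends within its first $m/20$ queries with probability at most $1/10$. To finish all $K$ stages within the query budget, at least $4K/5$ stages must be this short. By Markov's inequality, this has probability at most $1/8$.

Until stage $K$ ends, the run does not use $w_{K+1}$. For fixed $x\in\mathcal B$, a uniform unit vector has inner product greater than $\tau$ with $x$ with probability at most $e^{-d\tau^2/2}$. Hence, except with probability

$$1/8+0.01+(Kt+1)e^{-d\tau^2/2}\le0.15,$$

no query to an unopened $i_j$ has $u_j^\top x>\tau$, and the output has $w_{K+1}^\top x\le\tau$. This event has probability at least $0.83$ in the staged game. On it, the staged and real runs agree. ■

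### 5.2 Concealing One Direction

**Proof [Proof of Lemma 10]** Set $n=2t^2$, $k=t^{10}$ and $\Lambda=d/(nk)$. Let $P=I+Q$, where $Q$ has Haar-random eigenvectors and the following eigenvalues:

- each of $\sigma,\ \Lambda/n,\ 2\Lambda/n,\dots,\Lambda$, with multiplicity $k$;
- zero, with the remaining multiplicity $k_0\ge d/2$.

The hypotheses give $\sigma<\Lambda/n$, as well as the trace and norm bounds. Write $\Pi_s$ for the projection onto the $s$-eigenspace of $Q$, and define

$$\Sigma=\frac1d\Big(I+(1-d^{-2})\Big(\frac{k_0}k\Pi_\sigma-\Pi_0\Big)\Big).$$

Then $\Sigma\succ0$, $\operatorname{tr}\Sigma=1$ and $\|\Sigma\|\le1/k$. For $g\sim N(0,\Sigma)$, let $\rho(P,\cdot)$ be the density of $g/\|g\|$ relative to the uniform distribution on the sphere. Invariance gives $\mathbb E_\pi\rho(P,u)=1$ for every $u$, so this defines $\pi_u$.

For the first claim, we can generate the pair by drawing $P\sim\pi$ and setting $u=g/\|g\|$. The variable $\|g\|^2$ has mean $1$ and variance at most $2/k$, while $\mathbb E\|\Pi_0g\|^2\le d^{-2}$. With probability at least $1-1/t$, therefore,

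$$u^\top P^{-1}u\le\|\Pi_0u\|^2+1/\sigma\le2/\sigma.$$

This is equivalent to $P\succeq\frac\sigma2uu^\top$.

For the second claim, let $V$ be the span of the queries and answers, so that $\dim V\le2t$. Given the transcript, the law of $P$ is invariant under orthogonal maps that fix $V$ pointwise. This follows by induction: conditioning an invariant law on an answer $Pz$ preserves invariance under the maps that also fix $z$ and $Pz$.

It follows that $\rho(T,u)$ depends on $u$ only through its projection $\Pi_Vu$. The quantity $\mathbb E_u(1-\rho(T,u))_+$ is the total variation distance between the density $\rho(T,\cdot)$ and the uniform law. By convexity, it suffices to bound the mean, over $(P,V)$, of

$$d_{\rm TV}\big(\Pi_Vg/\|g\|,\ \Pi_Vu\big).\tag{7}$$

This distance is unchanged when $P$ and $V$ are rotated together.

*Reduction to a Krylov space*: Before answering each query, conjugate $P$ by a fresh Haar orthogonal map fixing the current $V$ pointwise. This preserves the joint law of the matrix and the transcript.

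Now work in the frame that moves with $P$. In this frame, the part of each query orthogonal to $V$ has a uniformly random direction. It can thus be realized as a multiple of the projection of a fresh standard Gaussian vector $\xi_l$ onto $V^\perp$. By induction, we may assume that

$$V\subseteq\operatorname{span}\{Q^j\xi_l:0\le j\le t,\ 1\le l\le t\},$$

with the $\xi_l$ independent of $Q$.

*Comparison of covariances*: Write a unit vector $v\in V$ as $\sum_lp_l(Q)\xi_l$, where $p=(p_1,\dots,p_t)$ has degree at most $t$. Apply the extreme singular value bounds for Gaussian matrices in each eigenspace. Except with probability $O(t^2e^{-t})$, every such $v$ and every eigenvalue $s$, of multiplicity $k_s$, satisfy

$$\|\Pi_sv\|=(1+O(t^{-4}))\sqrt{k_s}\,\|p(s)\|.\tag{8}$$

In particular, $\|p(j\Lambda/n)\|\le2/\sqrt k$ for $0\le j\le n$.

Let $M=\max_{[0,\Lambda]}\|p\|$. Markov's polynomial inequality, applied to each scalar projection of $p$, gives $\|p'\|\le2t^2M/\Lambda$ on $[0,\Lambda]$. Every point is within $\Lambda/(2n)$ of a node, so $M\le2/\sqrt k+M/2$. Hence $M\le4/\sqrt k$, and

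$$\sqrt{k_0}\,\|p(\sigma)-p(0)\|\le\frac{8\sigma t^2\sqrt d}{\Lambda\sqrt k}=\frac{16\sigma t^9}{\sqrt d}\le\frac{16}{t^2}.$$

Together with (8) and $\|\Pi_0v\|\le1$, this gives

$$|d\,v^\top\Sigma v-1|\le\Big|\frac{k_0}k\|\Pi_\sigma v\|^2-\|\Pi_0v\|^2\Big|=O(t^{-2}).$$

By Pinsker's inequality, $\Pi_Vg$ is within total variation distance $O(t^{-3/2})$ of $N(0,\Pi_V/d)$.

*Normalization*: It remains to show that dividing by $\|g\|$ has little effect. Write $g=\Sigma^{1/2}\zeta+g'$, where $\zeta$ is standard Gaussian on $\Sigma^{1/2}V$, and $g'\perp V$ is independent of $\zeta$. We have $\|\zeta\|\le t$ except with exponentially small probability. Chebyshev's inequality for $\|g\|^2$ then gives $|\|g'\|-1|\le2t^{-4}$, except with probability $O(t^{-2})$.

Fix such a $g'$. The function $\kappa(\zeta)=\|\Sigma^{1/2}\zeta+g'\|$ is $t^{-5}$-Lipschitz and equals $1+O(t^{-4})$ on the ball $\|\zeta\|\le t$. On this ball, the map $\zeta\mapsto\zeta/\kappa(\zeta)$ is strictly increasing along rays, and hence injective. Its Jacobian is

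$$\kappa^{-\dim V}\big(1-\zeta^\top\nabla\kappa/\kappa\big)=1+O(t^{-3}).$$

It changes the Gaussian density by a factor $1+O(t^{-2})$. Therefore $d_{\rm TV}(\Pi_Vg/\|g\|,\Pi_Vg)=O(t^{-2})$.

The same argument with $\Sigma=I/d$ compares $\Pi_Vu$ with $N(0,\Pi_V/d)$. The mean of (7) is thus $O(t^{-3/2})$, which is at most $1/t$ for large $t$. ■
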